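# Multiobjective LQ Control with Unequal Discount Factors: When the Pareto Set Is Transcendental

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stabilizable linear system with several positive definite quadratic costs, each discounted at its own rate. With a common discount factor, the Pareto set comes from an algebraic Riccati equation. We determine how far this extends. If the noise covariance is positive definite, the Pareto set is semialgebraic if and only if the discount factors coincide or one policy minimizes all the costs. In every other case it is not definable in any o-minimal structure, so no finite semidefinite or exponential cone program describes it exactly. If, moreover, there are two costs and the state matrix is invertible, then no arc of the Pareto curve satisfies an algebraic differential equation. Without noise there are exceptions, and we find all of them for scalar systems with two costs. We also give a scalar example with rational coefficients whose Pareto set defines the integers.

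*Mathematics Subject Classification:* 93E20, 90C29, 49N10, 39A13, 03C64.

*Keywords and phrases:* multiobjective control, LQ systems, unequal discount factors, strong Pareto policies, o-minimal structures, differential transcendence.

## 1 Introduction

A linear system with quadratic costs (an LQ system) is one of the few control models on an uncountable state space that can be solved by finitely many algebraic equations. This remains true with several objectives. Suppose that

$$x_{t+1}=Ax_t+Ba_t+\xi_t,\qquad t=0,1,\ldots, \tag{1.1}$$

and that a policy $\pi$ is judged by the vector $V(\pi)$ with coordinates

$$V_i(\pi):=E^\pi\sum_{t=0}^\infty\delta_i^t\,c_i(x_t,a_t),\qquad i=1,\ldots,q, \tag{1.2}$$

where the $c_i$ are quadratic. If $\delta_1=\cdots=\delta_q$, a weighted sum of the $V_i$ is again a standard LQ criterion. Hernández-Lerma and Romera [10, Examples 3.5 and 5.7] use this to illustrate their theory of multiobjective Markov control processes. For a scalar system they obtain the Pareto policies from one Riccati equation. They obtain in the same way the *strong* Pareto policy, whose cost vector is nearest to the vector of individual minima. In their last section they propose to admit different discount factors.

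We ask how much of the explicit solution survives when the $\delta_i$ differ. Optimal feedback gains then depend on time. This alone does not exclude a finite formula for the Pareto set, and we shall meet systems with time-dependent gains whose Pareto set is a rational curve.

**Contributions of this paper.** Throughout, the system is stabilizable and the costs are positive definite. When the noise covariance is positive definite, we answer the question in all dimensions and for any number of costs (Theorem 3.1). The Pareto set is semialgebraic if the discount factors are equal or the costs do not conflict. In *all* other cases it lies outside every o-minimal structure. This rules out exact descriptions by finitely many coupled algebraic Riccati equations, by linear matrix inequalities, or by exponential and power cone constraints, with any finite number of auxiliary variables.

That obstruction comes from the behavior of the Pareto set near its boundary. There is also a local one (Theorem 3.2). For two conflicting costs with unequal discount factors, and noise as above, the Pareto curve is real analytic but has no algebraic arc. If $A$ is invertible, no arc satisfies an algebraic differential equation.

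The assumption on the noise cannot be dropped. For a noiseless scalar system with two conflicting costs, the Pareto set is semialgebraic exactly when the two optimal closed-loop coefficients satisfy a resonance condition (Theorem 3.3).

**Related literature.** For multiobjective LQ problems in which all costs are weighted alike over time, Riccati and convex descriptions go back to Mäkilä [16] and to Khargonekar and Rotea [13]; see [12] for recent work. Unequal discount factors were studied by Feinberg and Shwartz [8], who showed that finite models have optimal policies that are eventually stationary, and by Chatterjee, Forejt and Wojtczak [4]. The closest earlier result known to us is an example of Main and Randour [15]: a finite model with two discount factors whose Pareto set has infinitely many corners. Such a set is not o-minimal either. Our curves have no corners, and our result classifies a whole family of models.

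On the algebraic side, Tietze [20] and Nishioka [17] gave criteria for the differential transcendence of solutions of *scalar* difference Riccati equations. Adamczewski, Dreyfus and Hardouin [1], building on the Galois theory of Hardouin and Singer [9], settled the case of *linear* difference equations. We use their theorem, and carry it over to matrix Riccati equations by an argument in the spirit of [9] (Proposition 6.3). Our Lemma 5.1 adapts the idea of Karamata's Tauberian theorem for Stieltjes transforms [3, §1.7].

**Organization of the paper.** Section 2 introduces the model. Section 3 states the results and an example. In Section 4 we show that the optimal weighted cost is a meromorphic function of the weight, and we locate its poles. The three theorems are proved in Sections 5, 6 and 7. Section 8 contains further remarks.

**Remark 1.1. (Notation)** For vectors, $\lambda>0$ means that $\lambda\ge0$ and $\lambda\neq0$, and $\lambda\gg0$ means that all coordinates are positive. For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders, and $|x|_M^2:=x^\top Mx$. We put $0\cdot\infty:=0$. The letter $C$ denotes a positive constant that may change from line to line.

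## 2 Multiobjective LQ problems

In (1.1) the state $x_t$ is in $\mathbb R^n$ and the control $a_t$ is in $\mathbb R^m$. The set $\Pi$ consists of all randomized, history-dependent policies, and $\Pi_0$ consists of those for which all the costs (1.2) are finite. The initial distribution is fixed. *The following assumption holds in the rest of the paper.*

**Assumption 2.1.**

(a) For some matrix $G_0$, the spectral radius of $A+BG_0$ is less than 1.

(b) For each $i$ we have $0<\delta_i<1$ and $c_i(x,a)=x^\top S_ix+a^\top R_ia$, with $S_i\succ0$ and $R_i\succ0$.

(c) The $\xi_t$ are i.i.d. and independent of $x_0$, with mean zero and finite covariance $\Sigma$. The matrix $\Sigma_0:=E(x_0x_0^\top)$ is finite.

The normalizing factor $1-\delta_i$ used in [10] can be absorbed in $S_i$ and $R_i$.

**Definition 2.2.** The *performance set* is $\Gamma:=\{V(\pi)\mid\pi\in\Pi_0\}$. The *Pareto set* $\mathrm{Par}$ consists of the $u\in\Gamma$ for which no $v\in\Gamma$ satisfies $u-v>0$. The *virtual minimum* $V^*$ has coordinates $V_i^*:=\inf_\pi V_i(\pi)$.

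Each cost $V_i$ by itself is minimized by a linear feedback $a=G_ix$, where $G_i$ is the usual Riccati gain. We say that the costs *conflict* if the $G_i$ are not all equal. If they do not conflict, then $\mathrm{Par}=\{V^*\}$.

We use two notions of an explicit description.

**Definition 2.3.** (a) A set $D\subset\mathbb R^q$ is *tame* if it is definable in an o-minimal expansion of the real field [5]. This means that every subset of $\mathbb R$ defined by a first-order formula involving $+$, $\times$, $<$, real constants and $D$ is a finite union of points and intervals. A function is tame if its graph is.

(b) An analytic function or a formal Laurent series $f$ is *differentially algebraic* if $F(y,f,f',\ldots,f^{(k)})=0$ for some nonzero polynomial $F$. Equivalently, $f$ and its derivatives generate a field of finite transcendence degree over $\mathbb C(y)$.

Semialgebraic sets are tame. So is every set obtained from polynomials, $\exp$, $\log$ and restricted analytic functions by finitely many inequalities, Boolean operations and projections [6]. Anything first-order definable from a tame set is tame. In particular, if $\mathrm{Par}$ is not tame, then neither is $\Gamma$, nor any other set with the same Pareto points.

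## 3 The Pareto set

Our first result is a classification.

**Theorem 3.1.** *Suppose that $\Sigma\succ0$. Then the following statements are equivalent.*

(a) *Either $\delta_1=\cdots=\delta_q$, or the costs do not conflict.*

(b) $\mathrm{Par}$ *is semialgebraic.*

(c) $\mathrm{Par}$ *is tame.*

Now let $q=2$ and $\delta_1>\delta_2$, and suppose that the costs conflict. If $\Sigma\succ0$ or $\Sigma_0\succ0$, we shall see in Lemma 4.3 that, apart from at most two points, $\mathrm{Par}$ is a curve

$$u_1=\varphi(u_2), \tag{3.1}$$

where $\varphi$ is real analytic and strictly convex on an open interval. Compact arcs of such a curve are tame, so Theorem 3.1 says nothing about them. They are the subject of the next result.

**Theorem 3.2.** *Suppose that $q=2$, $\delta_1>\delta_2$, the costs conflict, and $\Sigma\succ0$. Then:*

(a) *No arc of* (3.1) *lies on an algebraic curve.*

(b) *If $A$ is invertible, $\varphi$ is not differentially algebraic on any interval.*

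Without noise, the two notions in Definition 2.3 still lead to the same dichotomy, but both alternatives occur.

**Theorem 3.3.** *Suppose that $q=2$, $\delta_1>\delta_2$, the costs conflict, $A$ is invertible, $\Sigma=0$ and $\Sigma_0\succ0$. Then the following statements are equivalent.*

(a) $\mathrm{Par}$ *is semialgebraic.*

(b) $\mathrm{Par}$ *is tame.*

(c) *$\varphi$ is differentially algebraic on some interval.*

*If $n=m=1$ and $\theta_i:=A+BG_i$, they hold if and only if*

$$\theta_2=(\delta_2/\delta_1)^k\,\theta_1\quad\text{for some integer }k\ge1. \tag{3.2}$$

Theorem 3.1 also limits the computation of strong Pareto policies. For $w>0$, let $u^w$ be the point of $\Gamma$ that minimizes

$$(u_1-V_1^*)^2+w\,(u_2-V_2^*)^2. \tag{3.3}$$

For $w=1$ this is the cost vector of the strong Pareto policy of [10]. Varying $w$ amounts to changing the unit in which $c_2$ is measured.

**Corollary 3.4.** *Suppose that $q=2$, $\delta_1>\delta_2$, the costs conflict, and $\Sigma\succ0$. Then $u^w$ exists and is unique for each $w>0$, and the map $w\mapsto u^w$ is not tame.*

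Thus the strong Pareto cost vector is not a tame function of the coefficients of the model.

**Example 3.5.** Let $x_{t+1}=x_t+a_t+\xi_t$ on $\mathbb R$, with $E x_0^2=1$ and

$$c_1=5x^2+12a^2,\quad\delta_1=\tfrac12;\qquad c_2=5x^2+2a^2,\quad\delta_2=\tfrac13.$$

Then $\theta_1=3/4$ and $\theta_2=1/2$, so (3.2) holds with $k=1$. Without noise,

$$\min_\pi\,[V_1(\pi)+yV_2(\pi)]=8+6y+\frac{8y}{26+7y}\qquad(y\ge0), \tag{3.4}$$

and the Pareto set is a rational curve. With noise of variance 1,

$$\min_\pi\,[V_1(\pi)+yV_2(\pi)]=16+9y+\sum_{t=0}^\infty\frac{8y}{26\cdot3^t+7\cdot2^t\,y}. \tag{3.5}$$

In the second case, $\mathbb Z$ is first-order definable from $+$, $\times$ and $\mathrm{Par}$. Hence no algorithm decides the first-order statements about this one convex curve. These facts are verified in Example 7.1.

## 4 The scalarized problem

For a $q$-vector $\lambda>0$, let

$$S(\lambda):=\sum_i\lambda_iS_i,\qquad R(\lambda):=\sum_i\lambda_iR_i,\qquad\lambda^{(t)}:=(\lambda_1\delta_1^t,\ldots,\lambda_q\delta_q^t).$$

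A *path* is a sequence $h=(x_t,a_t)_{t\ge0}$ with $x_{t+1}=Ax_t+Ba_t$. Its costs are $v_i(h):=\sum_t\delta_i^tc_i(x_t,a_t)$. The paths with $\lambda\cdot v(h)<\infty$ form a Hilbert space. Hence, among the paths starting at $x$, exactly one minimizes $\lambda\cdot v$. It is linear in $x$, and its cost is a quadratic form $x^\top P(\lambda)x$. Comparison with the feedback $G_0$ gives

$$S(\lambda)\preceq P(\lambda)\preceq C\,S(\lambda), \tag{4.1}$$

with $C$ independent of $\lambda$.

Write $P^+:=P(\lambda^{(1)})$, and omit the argument $\lambda$ when it is clear. Dynamic programming and completion of the square give

$$\lambda\cdot c(x,a)+|Ax+Ba|^2_{P^+}=|x|^2_{P}+|a-Gx|^2_{R+B^\top P^+B}, \tag{4.2}$$

where $G=G(\lambda):=-(R+B^\top P^+B)^{-1}B^\top P^+A$. With $\Theta:=A+BG$ and $W:=BR^{-1}B^\top$, it follows that

$$A=(I+WP^+)\Theta,\qquad P=S+A^\top P^+\Theta. \tag{4.3}$$

The function $P$ is homogeneous of degree one in $\lambda$, and $G$ is homogeneous of degree zero. At the $i$-th unit vector, $G$ equals $G_i$.

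Let $\pi_\lambda$ be the policy $a_t=G(\lambda^{(t)})x_t$, and let $J(\lambda):=\inf_{\pi\in\Pi}\lambda\cdot V(\pi)$. The first lemma collects routine facts.

**Lemma 4.1.** *Let $\lambda>0$.*

(a) *A policy attains $J(\lambda)$ if and only if it agrees almost surely with $\pi_\lambda$, and*

$$J(\lambda)=\operatorname{tr}\Sigma_0P(\lambda)+\sum_{t\ge1}\operatorname{tr}\Sigma P(\lambda^{(t)}). \tag{4.4}$$

(b) *If $\tilde\lambda\ge0$, then $J(\lambda+\varepsilon\tilde\lambda)\to J(\lambda)$ and $P(\lambda+\varepsilon\tilde\lambda)\to P(\lambda)$ as $\varepsilon\downarrow0$.*

(c) $\mathrm{Par}$ *consists of the finite vectors among the $V(\pi_{\tilde\lambda})$, $\tilde\lambda>0$. Moreover,*

$$J(\lambda)=\inf\{\lambda\cdot u\mid u\in\mathrm{Par}\}. \tag{4.5}$$

*Proof:* (a) Let $\pi$ be $\pi_\lambda$ or any policy with $\lambda\cdot V(\pi)<\infty$. Apply (4.2) with $\lambda^{(t)}$ at time $t$, take expectations, and sum over $t<j$. This gives

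$$E\sum_{t<j}\lambda^{(t)}\cdot c(x_t,a_t)+E|x_j|^2_{P(\lambda^{(j)})}=\operatorname{tr}\Sigma_0P(\lambda)+\sum_{t=1}^j\operatorname{tr}\Sigma P(\lambda^{(t)})+\sum_{t<j}d_t,$$

where $d_t\ge0$, with equality if and only if $a_t=G(\lambda^{(t)})x_t$ almost surely. In particular $\lambda\cdot V(\pi_\lambda)<\infty$. By (4.1), the second term on the left is at most $C$ times the $j$-th term of a convergent series. Let $j\to\infty$.

(b) Follow $\pi_\lambda$ before time $j$ and use $G_0$ afterwards. This policy is in $\Pi_0$. Its weighted cost from time $j$ on is at most $C|\lambda^{(j)}|(1+E|x_j|^2)$, which tends to zero. Hence $J(\lambda)$ is also the infimum over $\Pi_0$, and the claim for $J$ follows. The claim for $P$ is the special case $\Sigma=0$, $x_0=x$.

(c) A finite $V(\pi_{\tilde\lambda})$ is a Pareto point by the uniqueness in (a). Conversely, $\Gamma$ is convex, because a mixture of two policies is equivalent to a policy [7]. By separation, each Pareto point minimizes $\tilde\lambda\cdot u$ over $\Gamma$ for some $\tilde\lambda>0$. By the proof of (b) that minimum is $J(\tilde\lambda)$, so the point is $V(\pi_{\tilde\lambda})$. Formula (4.5) is now clear for $\lambda\gg0$, and (b) extends it to $\lambda>0$. □

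**Two costs.** In the rest of this section, $q=2$ and

$$\rho:=\delta_2/\delta_1<1.$$

For $\lambda=(1,y)$ we write $P(y)$, $G(y)$, $\Theta(y)$, $J(y)$, and so on. Then $P^+=\delta_1P(\rho y)$, and (4.4) becomes

$$J(y)=\operatorname{tr}\Sigma_0P(y)+\sum_{t\ge1}\delta_1^t\operatorname{tr}\Sigma P(\rho^ty). \tag{4.6}$$

We have $G(0)=G_1$. By homogeneity and Lemma 4.1(b), $G(y)\to G_2$ as $y\to\infty$.

The next lemma continues $P$ to the complex plane. Part (b) says that its poles leave gaps of a fixed relative width at all scales.

**Lemma 4.2.** (a) *There are numbers $0<\tau_1\le\tau_2\le\cdots\to\infty$ and matrices $N_k\succeq0$, with $\sum_{k\ge1}N_k/\tau_k$ convergent, such that*

$$P(y)=P(0)+yN_0-y^2\sum_{k\ge1}\frac{N_k}{y+\tau_k}\qquad(y\ge0). \tag{4.7}$$

(b) *There are $r>0$ and $b>1$ such that $[r,br]$ contains none of the numbers $\rho^t\tau_k$, with $t\in\mathbb Z$ and $k\ge1$.*

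(c) *If the costs conflict, then $N_k\ne0$ for some $k\ge1$.*

*Proof:* (a) Let $\mathcal H$ be the Hilbert space of paths with $x_0=0$ and $\|h\|^2:=v_1(h)<\infty$. Since $C^{-1}c_1\le c_2\le Cc_1$, we can write $v_2(h)=\langle Th,h\rangle$, where $T$ is a bounded, positive, injective operator on $\mathcal H$. We use two families of subspaces.

- The subspace $\mathcal H_j$ on which $a_0=\cdots=a_{j-1}=0$ has codimension at most $mj$. On it, $v_2\le C\rho^jv_1$.
- The subspace $\mathcal K_j$ on which $x_j=0$ and $a_t=0$ for all $t\ge j$ has dimension at least $mj-n$. On it, $v_2\ge C^{-1}\rho^jv_1$.

The first family shows that $T$ is compact, and the second that $\mathcal H$ is infinite-dimensional. Let $(h_k)$ be an orthonormal basis of eigenvectors, with eigenvalues $1/\tau_1\ge1/\tau_2\ge\cdots$.

Let $z(x)$ be the $v_1$-optimal path from $x$. It is $v_1$-orthogonal to $\mathcal H$. So there is a linear map $L:\mathbb R^n\to\mathcal H$ such that, for $h\in\mathcal H$,

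$$(v_1+yv_2)(z(x)+h)=|x|^2_{P(0)}+y\,v_2(z(x))+2y\langle Lx,h\rangle+\langle(I+yT)h,h\rangle.$$

The optimal path for the weights $(1,y)$ is therefore

$$z(x)-y(I+yT)^{-1}Lx. \tag{4.8}$$

Its cost is given by (4.7), with $|x|^2_{N_0}:=v_2(z(x))$ and $|x|^2_{N_k}:=\tau_k\langle Lx,h_k\rangle^2$.

(b) Delaying a path by one period maps $\mathcal H$ bijectively onto $\mathcal H_1$ and multiplies $v_i$ by $\delta_i$. Hence the compression of $T$ to $\mathcal H_1$ has eigenvalues $\rho/\tau_k$. Since $\mathcal H_1$ has codimension at most $m$, the min–max principle gives

$$\rho\,\tau_{k+m}\ge\tau_k\qquad(k\ge1).$$

Applied to $\mathcal K_j$, the same principle gives $\tau_{mj-n}\le C\rho^{-j}$ whenever $mj>n$.

Fix $k\in\{1,\ldots,m\}$. The sequence $j\mapsto\rho^j\tau_{k+mj}$ is nondecreasing. It is also bounded, because $k+mj\le m(j+n+1)-n$. So it has a positive limit. Consequently the numbers $\log\tau_k$, taken modulo $\log\rho$, form $m$ convergent sequences on a circle. Their closure is countable, and so it misses an arc. This proves (b).

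(c) If $N_k=0$ for all $k\ge1$, then $L=0$. By (4.8), $G(y)=G_1$ for all $y$. Letting $y\to\infty$ gives $G_2=G_1$. □

Substitute (4.7) in (4.6). We obtain

$$J(y)=J(0)+yJ'(0)-y^2\int\frac{\nu(d\tau)}{y+\tau}, \tag{4.9}$$

where, with $\epsilon_\tau$ the unit mass at $\tau$,

$$\nu:=\sum_{k\ge1}\operatorname{tr}(\Sigma_0N_k)\,\epsilon_{\tau_k}+\sum_{k\ge1}\sum_{t\ge1}\delta_2^t\operatorname{tr}(\Sigma N_k)\,\epsilon_{\rho^{-t}\tau_k}. \tag{4.10}$$

This is a nonnegative measure on $[\tau_1,\infty)$. It has finitely many atoms in each bounded set, and $\int\tau^{-1}d\nu<\infty$. Thus $J$ is meromorphic on $\mathbb C$ and holomorphic at $0$, with a pole at $-\tau$ for each atom $\tau$.

**Lemma 4.3.** *Suppose that the costs conflict.*

(a) *If $\Sigma\succ0$, then $J$ has infinitely many poles, and $\int\tau^jd\nu=\infty$ for all large $j$.*

(b) *If $\Sigma\succ0$ or $\Sigma_0\succ0$, then, apart from at most two points,* $\mathrm{Par}$ *consists of the points*

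$$u(y):=\big(J(y)-yJ'(y),\;J'(y)\big),\qquad0<y<\infty. \tag{4.11}$$

*They form a curve* (3.1), *with $\varphi$ real analytic and $\varphi''>0$. If $\varphi$ is algebraic, or differentially algebraic, on an interval, then $J$ has the same property.*

*Proof:* (a) By Lemma 4.2(c), $\operatorname{tr}\Sigma N_k>0$ for some $k\ge1$. Then every $\rho^{-t}\tau_k$ with $t\ge1$ is an atom. The $j$-th moment diverges as soon as $\delta_2\rho^{-j}\ge1$.

(b) The line $s\mapsto V_1(\pi_{(1,y)})+sV_2(\pi_{(1,y)})$ lies above $J$ and touches it at $s=y$. Hence $V(\pi_{(1,y)})=u(y)$, and the first assertion follows from Lemma 4.1(c). Since $\nu\ne0$,

$$J''(y)=-2\int\tau^2(y+\tau)^{-3}\,\nu(d\tau)<0.$$

So $u_2=J'(y)$ is an analytic change of variable, and

$$y=-\varphi',\qquad J=\varphi-u_2\varphi',\qquad\varphi''=-\frac1{J''},\qquad\frac d{dy}=-\frac1{\varphi''}\,\frac d{du_2}.$$

Thus the field $\mathbb C(u_2,\varphi,\varphi',\ldots)$ contains $y$, $J$ and all derivatives of $J$. Its transcendence degree over $\mathbb C$ is one if $\varphi$ is algebraic, and finite if $\varphi$ is differentially algebraic. The resulting identity for $J$ extends to $\mathbb C$ by analytic continuation. □

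## 5 Proof of Theorem 3.1

We first show that a tame Stieltjes transform cannot have both gaps and an infinite moment.

**Lemma 5.1.** *Let $\nu$ be a nonnegative measure on $[\tau_1,\infty)$, where $\tau_1>0$, with $\int\tau^{-1}d\nu<\infty$. Suppose that $\nu([r_j,br_j])=0$ for some $b>1$ and some sequence $r_j\to\infty$. If*

$$\Phi_0(y):=\int\frac{\nu(d\tau)}{y+\tau},\qquad y>0,$$

*is tame, then all moments of $\nu$ are finite.*

*Proof:* Suppose not, and let $k\ge0$ be the least integer with $\int\tau^kd\nu=\infty$. For $i\le k$, put $\Phi_i(y):=\int\tau^i(y+\tau)^{-1}d\nu$. For $i<k$ we have $\Phi_{i+1}=\int\tau^id\nu-y\Phi_i$. Therefore $\Phi_k$ is tame, and so is

$$H(y):=-\tfrac12\,(y\Phi_k)''=\int\frac{\tau^{k+1}}{(y+\tau)^3}\,\nu(d\tau).$$

The tame function $-yH'/H$ takes values in $(0,3)$. Each of its superlevel sets contains or misses a half-line $(y_0,\infty)$, so it has a limit $\kappa$ at infinity. Integrating, we find that $\log H(y)/\log y\to-\kappa$, and that

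$$H_j(y):=\frac{H(r_jy)}{H(r_j)}\to y^{-\kappa}\qquad(y>0). \tag{5.1}$$

On the other hand,

$$\int_0^\infty H(y)\,dy=\tfrac12\int\tau^{k-1}d\nu<\infty,\qquad\int_0^\infty yH(y)\,dy=\tfrac12\int\tau^kd\nu=\infty.$$

Since $H$ is bounded, this forces $1\le\kappa\le2$.

The substitution $s=\tau/r_j$ gives

$$H_j(y)=\int\Big(\frac{1+s}{y+s}\Big)^3p_j(ds),$$

where $p_j$ is a probability measure on $(0,1)\cup(b,\infty)$. Hence the $H_j$ are holomorphic and locally uniformly bounded in the annulus $1<|y|<b$. By (5.1) and Vitali's theorem, they converge there locally uniformly to a single-valued continuation of $y^{-\kappa}$. So $\kappa$ is $1$ or $2$.

Now integrate over the circle $|y|=\sqrt b$. For either value of $\kappa$, the function $y^{\kappa-1}(y+s)^{-3}$ has residue zero at $y=-s$. Hence $\oint y^{\kappa-1}H_j(y)\,dy=0$ for every $j$. In the limit we get $\oint y^{-1}dy=0$, which is false. □

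*Proof of Theorem 3.1.* (a) ⇒ (b). If the costs do not conflict, $\mathrm{Par}$ is a point. Suppose that all $\delta_i$ equal $\delta$. Then $P(\lambda)$ is the unique positive definite solution of an algebraic Riccati equation, so $G(\lambda)$ is semialgebraic in $\lambda$. Moreover,

$$V_i(\pi_\lambda)=\operatorname{tr}\Big[\Big(\Sigma_0+\frac{\delta}{1-\delta}\Sigma\Big)X_i\Big],$$

where $X_i$ is the unique solution of $X_i=S_i+G^\top R_iG+\delta\,\Theta^\top X_i\Theta$. By Lemma 4.1(c) and the Tarski–Seidenberg theorem, $\mathrm{Par}$ is semialgebraic.

(b) ⇒ (c) also follows from the Tarski–Seidenberg theorem.

(c) ⇒ (a). By (4.5), $J(\lambda)$ is a tame function. Take two indices with different discount factors, and label them so that $\delta_1>\delta_2$. Then $y\mapsto J(1,y,0,\ldots,0)$ is tame, and it is the function (4.9) for these two costs. By Lemma 4.2(b) and (4.10), $\nu$ vanishes on every interval $[r\rho^{-j},br\rho^{-j}]$. By Lemma 5.1, all its moments are finite. By Lemma 4.3(a), $G_1=G_2$.

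Thus $G_i=G_j$ whenever $\delta_i\neq\delta_j$. If the discount factors are not all equal, any two indices with the same factor can both be compared with a third. So all the gains coincide. □

*Proof of Corollary 3.4.* In (4.11), $u_1(y)$ is strictly increasing and $u_2(y)$ is strictly decreasing. In particular, $u(y)\gg V^*$. Hence

$$w(y):=y\,\frac{u_1(y)-V_1^*}{u_2(y)-V_2^*}$$

increases continuously from $0$ to $\infty$. For $w=w(y)$, the gradient of the strictly convex function (3.3) at $u(y)$ is a positive multiple of $(1,y)$. The set $\Gamma$ lies in the half-plane $u_1+yu_2\ge J(y)$, whose boundary contains $u(y)$. So $u(y)$ is the unique minimizer.

The image of $w\mapsto u^w$ is thus $\mathrm{Par}$ with at most two points removed. By Theorem 3.1, it is not tame. □

## 6 Proof of Theorem 3.2

Part (a) follows from Lemma 4.3, because an algebraic function has only finitely many poles. For part (b) we need some results on difference equations.

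Let $K:=\mathbb C(y)$, and let $\rho$ be a complex number with $0<|\rho|<1$. On the field $\mathbb C((y))$ of formal Laurent series, define

$$(\sigma f)(y):=f(\rho y),\qquad\partial:=y\,\frac d{dy}.$$

These two operators commute. The following is the theorem of Adamczewski, Dreyfus and Hardouin [1], in the case of the operator $\sigma$.

**Lemma 6.1.** *Suppose that $f\in\mathbb C((y))$ lies in a finite-dimensional $\sigma$-stable $K$-subspace, that is, $f$ satisfies a linear $\sigma$-difference equation over $K$. If $f$ is differentially algebraic, then $f\in K$.*

Let $M\supset K$ be a field with an automorphism that extends $\sigma$ and has fixed field $\mathbb C$. It is a *Picard–Vessiot field* if it is generated over $K$ by the entries of an invertible matrix $Y$ with $\sigma Y=ZY$, where $Z$ is an invertible matrix over $K$. Its Galois group $\mathrm{Gal}(M)$ consists of the $K$-automorphisms of $M$ that commute with $\sigma$.

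In the next lemma, (a) and (b) are standard consequences of the Galois correspondence and its form for normal subgroups; see [18, Chapter 1] and [2]. Part (c) is the classical reduction to constant coefficients at the origin [19, §1]. Part (d) is in [14, Chapter II].

**Lemma 6.2.** (a) *If $M_0\subset M_1$ are Picard–Vessiot fields, then every element of $\mathrm{Gal}(M_0)$ extends to an element of $\mathrm{Gal}(M_1)$.*

(b) *Let $M_0=K(Y)$ be a Picard–Vessiot field. If a field $E_0$ with $K\subset E_0\subset M_0$ is stable under $\sigma^{\pm1}$ and under $\mathrm{Gal}(M_0)$, then it is the fraction field of $E_0\cap K[Y,1/\det Y]$.*

(c) *If $Z$ is a square matrix over $\mathbb C[[y]]$ with $Z(0)$ invertible, then $(\sigma F)Z_1=ZF$ for some invertible matrix $F$ over $\mathbb C((y))$ and some constant matrix $Z_1$. The eigenvalues of $Z_1$ are those of $Z(0)$ multiplied by integer powers of $\rho$.*

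(d) *In characteristic zero, every differential subextension of a finitely generated extension of differential fields is finitely generated.*

Lemma 6.1 does not apply directly to a solution of a Riccati equation, which is only a *quotient* of solutions of linear equations. The next result bridges this gap.

**Proposition 6.3.** *Let $Z$ be a $2n\times2n$ matrix over $K$, with $Z(0)$ defined and invertible. Let $P$ and $\Theta$ be $n\times n$ matrices over $\mathbb C[[y]]$ such that*

$$Z\begin{pmatrix}I\\P\end{pmatrix}=\begin{pmatrix}I\\\sigma P\end{pmatrix}\Theta. \tag{6.1}$$

*Then every differentially algebraic element of the field $K(P)$, generated by the entries of $P$, belongs to $K$.*

*Proof:* By (6.1) at $y=0$, the eigenvalues of $\Theta(0)$ are among those of $Z(0)$.

*Step 1: a normalization.* Let $\Lambda\subset\mathbb C^*$ be the group generated by $\rho$ and the eigenvalues of $Z(0)$. Iterating (6.1), we may replace $\sigma$ by $\sigma^j$ and $Z$ by $(\sigma^{j-1}Z)\cdots(\sigma Z)Z$. This replaces $\Lambda$ by its group of $j$-th powers, so we may assume that $\Lambda$ is torsion-free.

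Then $\Lambda$ has a basis $\rho_0,\mu_1,\ldots,\mu_k$ with $\rho=\rho_0^s$ for some integer $s\ge1$. Substitute $y=w^s$, with $\sigma w=\rho_0w$. This changes neither the rationality nor the differential algebraicity of a series. Hence we may assume that $\rho,\mu_1,\ldots,\mu_k$ is a basis of $\Lambda$.

*Step 2: a Picard–Vessiot field that contains $P$.* Take indeterminates $e=(e_1,\ldots,e_k)$ and $\ell$, and put

$$\mathcal A:=\mathbb C((y))[e_1^{\pm1},\ldots,e_k^{\pm1},\ell].$$

Extend $\sigma$ and $\partial$ to $\mathcal A$ and to its fraction field $\mathcal F$ by

$$\sigma e_i=\mu_ie_i,\qquad\sigma\ell=\ell+1,\qquad\partial e_i=\partial\ell=0.$$

They still commute.

The fixed field of $\sigma$ in $\mathcal F$ is $\mathbb C$. To see this, expand a fixed element in $\mathbb C(e,\ell)((y))$. Each term $f_j(e,\ell)y^j$ is then fixed. So it is a rational function on the group $(\mathbb C^*)^{k+1}\times\mathbb C$ that is invariant under translation by $(\rho,\mu_1,\ldots,\mu_k,1)$. This element generates a Zariski dense subgroup, because the sequences $t\mapsto t^i\mu^t$, with $i\ge0$ and $\mu\in\Lambda$, are linearly independent. Hence each term is constant.

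A constant block $\rho^j\mu^\alpha\exp(N)$, with $\alpha\in\mathbb Z^k$ and $N$ nilpotent, has the fundamental matrix $y^je^\alpha\exp(\ell N)$. By Lemma 6.2(c), there are therefore matrices $Y$ and $X$, invertible over $\mathcal A$, with

$$\sigma Y=ZY,\qquad\sigma X=\Theta X.$$

Thus $M_0:=K(Y)$ is a Picard–Vessiot field. By (6.1), the matrix $Y^{-1}\binom{X}{PX}$ is fixed by $\sigma$, so it is constant. Hence $K(P)\subset M_0$.

Each field $M_j:=K(Y,\partial Y,\ldots,\partial^jY)$ is also a Picard–Vessiot field. Indeed, by Leibniz's rule, $\sum_{i\le j}\partial^iY\otimes N^i/i!$ is a fundamental matrix for $\sum_{i\le j}\partial^iZ\otimes N^i/i!$, where $N$ is the nilpotent Jordan block of size $j+1$.

Let $M:=\bigcup_jM_j$. Let $E$ be the set of $f\in M$ such that $K(f,\partial f,\ldots)$ has finite transcendence degree over $K$. It is a field, stable under $\partial$ and $\sigma^{\pm1}$. By Lemma 6.2(d), it has a finite transcendence basis $b_1,\ldots,b_d$ over $K$.

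*Step 3: $E\cap M_0$ is stable under the Galois group.* Let $\mathcal D$ be the complex vector space of derivations $D:E\to M$ that vanish on $K$ and commute with $\sigma$.

Elements of $\mathcal D$ that are linearly dependent over $M$ are dependent over $\mathbb C$. Indeed, take a shortest relation in which one coefficient equals 1, apply $\sigma$, and subtract. All coefficients must then be fixed by $\sigma$. Since $D$ is determined by $Db_1,\ldots,Db_d$, it follows that $\dim\mathcal D\le d$.

Let $\mathcal W$ be the $E$-linear span of $\{Df\mid D\in\mathcal D,\ f\in E\}$. It is spanned by the elements $Db_i$, so it is finite-dimensional. The commutator $[\partial,D]$ belongs to $\mathcal D$ whenever $D$ does, and

$$\partial(Df)=[\partial,D]f+D(\partial f).$$

So $\mathcal W$ is stable under $\partial$. Therefore $E(\mathcal W)$ is a differential field of finite transcendence degree over $K$, which gives $\mathcal W\subset E$. In other words,

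$$D(E)\subset E\qquad\text{for all }D\in\mathcal D. \tag{6.2}$$

Now let $g\in\mathrm{Gal}(M_0)$. By Lemma 6.2(a), it extends to an automorphism of $M$ that commutes with $\sigma$. The restriction of $g^{-1}\partial g-\partial$ to $E$ belongs to $\mathcal D$. By (6.2), $g^{-1}\partial g$ maps $E$ into itself. This says that the field $g(E)$ is stable under $\partial$. It has finite transcendence degree, so $g(E)\subset E$.

*Step 4: conclusion.* Put $\mathcal O:=K[Y,1/\det Y]\subset\mathcal A$. By Step 3 and Lemma 6.2(b), $E\cap M_0$ is the fraction field of $E\cap\mathcal O$. Take $h\in E\cap\mathcal O$, and write it as a finite sum $\sum_ih_i\omega_i$, where the $\omega_i$ are distinct monomials in $e^{\pm1},\ell$ and $h_i\in\mathbb C((y))$. We check that each $h_i$ satisfies the hypotheses of Lemma 6.1.

First, substituting nonzero complex numbers for $e$ and $\ell$ defines a homomorphism $\mathcal A\to\mathbb C((y))$ that fixes $K$ and commutes with $\partial$. Every such specialization of $h$ satisfies the differential equation of $h$. Each $h_i$ is a finite linear combination of specializations, so it is differentially algebraic.

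Second, since $\sigma Y=ZY$, the element $h$ lies in a finite-dimensional $\sigma$-stable $K$-subspace of $\mathcal O$. The coefficients of the elements of that subspace span a finite-dimensional $K$-subspace of $\mathbb C((y))$. It is $\sigma$-stable, because $\sigma$ maps the monomials to another basis of $\mathbb C[e^{\pm1},\ell]$.

By Lemma 6.1, every $h_i$ is in $K$. Thus $E\cap M_0\subset K(e,\ell)$. Finally, $K(e,\ell)\cap\mathbb C((y))=K$, since $e$ and $\ell$ are indeterminates over $\mathbb C((y))$. □

We return to the control problem, with $q=2$ and $\rho=\delta_2/\delta_1<1$.

**Lemma 6.4.** *If $A$ is invertible and $J(y)$ is differentially algebraic, then $J(y)$ is rational.*

*Proof:* The equations (4.3) can be written as

$$\begin{pmatrix}A&0\\-S(y)&I\end{pmatrix}\begin{pmatrix}I\\P(y)\end{pmatrix}=\begin{pmatrix}I&\delta_1W(y)\\0&\delta_1A^\top\end{pmatrix}\begin{pmatrix}I\\P(\rho y)\end{pmatrix}\Theta(y).$$

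Both square block matrices are rational in $y$, and they are defined and invertible at $0$. By (4.7), $P$ and $\Theta$ are holomorphic at $0$. So their Taylor series satisfy (6.1). That equation also shows that the entries of $P(\rho y)$ belong to $K(P)$.

By (4.6),

$$J(y)-\delta_1J(\rho y)=\operatorname{tr}\Sigma_0P(y)+\delta_1\operatorname{tr}\big[(\Sigma-\Sigma_0)P(\rho y)\big].$$

The left side is differentially algebraic, and the right side is in $K(P)$. By Proposition 6.3, both are rational. Hence the space $K+KJ$ is $\sigma$-stable, and Lemma 6.1 gives $J\in K$. □

*Proof of Theorem 3.2(b).* Suppose that $\varphi$ is differentially algebraic on an interval. By Lemmas 4.3(b) and 6.4, $J$ is rational. This contradicts Lemma 4.3(a). □

## 7 Proof of Theorem 3.3

We show that each of (a), (b) and (c) is equivalent to the rationality of $P(y)$. We then decide when $P$ is rational in the scalar case.

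If $P$ is rational, so are $J=\operatorname{tr}\Sigma_0P$ and the parametrization (4.11). Then (a), (b) and (c) hold. If (c) holds, then $J$ is rational by Lemmas 4.3(b) and 6.4. Since $\Sigma_0\succ0$, only finitely many $N_k$ are nonzero, and $P$ is rational. As (a) implies (b), it remains to treat (b).

**Tameness implies rationality.** Assume (b). By (4.5), Lemma 4.2(b) and Lemma 5.1, all moments of $\nu$ are finite. Hence $\sum_k\tau_k^jN_k$ converges for every $j$. It follows that

$$f(w):=wP(1/w)=wP(0)+N_0-\sum_{k\ge1}\frac{N_k}{1+w\tau_k}$$

extends to an infinitely differentiable function on $[0,\infty)$. By homogeneity and Lemma 4.1(b), $f(w)$ is the matrix $P(\lambda)$ for $\lambda=(w,1)$, including at $w=0$. For this $\lambda$ we have $P^+=\delta_2f(w/\rho)$.

Since $A$ is invertible, (4.3) can be solved for $P^+$:

$$P^+=\big[A(P-S)^{-1}A^\top-W\big]^{-1}.$$

So $f$ is a fixed point of an operator of the form $(\mathcal Tg)(w):=\Psi(w,g(\rho w))$, where $\Psi$ is holomorphic near $(0,f(0))$.

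We now use Poincaré's classical contraction argument. Choose $j\ge1$ so large that $\rho^j$ times a local Lipschitz constant of $\Psi$ is at most $1/2$. Let $p$ be the Taylor polynomial of $f$ of degree $j-1$. Then $\mathcal Tp-p=O(w^j)$ as $w\downarrow0$. Since $\mathcal Tp-p$ is holomorphic, the same bound holds for complex $w$.

Take $C$ large and then $\varepsilon$ small. The operator $\mathcal T$ preserves the condition $|g(w)-p(w)|\le C|w|^j$, and it contracts the distance $\sup|g_1-g_2|/|w|^j$ by the factor $1/2$. This is true for functions on the disc $|w|<\varepsilon$, and also for functions on $[0,\varepsilon)$. The iterates of $p$ therefore converge to a holomorphic function on the disc, and to $f$ on the interval.

Thus the meromorphic function $P$ is also meromorphic at infinity, and so it is rational.

**The scalar case.** Let $n=m=1$. Since the costs conflict, $B\ne0$ and $\theta_1\ne\theta_2$. By (4.3), $\theta_1\ne0$. Near $y=0$, define the holomorphic function

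$$\psi(y):=\prod_{t\ge0}\frac{\theta_1}{\Theta(\rho^ty)}=\sum_{j\ge0}\psi_jy^j,\qquad\psi_0=1.$$

The closed-loop coefficient and the optimal states from $x_0=1$ are then

$$\Theta(y)=\theta_1\frac{\psi(\rho y)}{\psi(y)},\qquad x_t(y)=\theta_1^t\,\frac{\psi(\rho^ty)}{\psi(y)}. \tag{7.1}$$

Suppose that $P$ is rational. Then the range of $L$ lies in the span of finitely many eigenvectors of $T$. By (4.8), there is a nonzero polynomial $Q$, independent of $t$, such that each $Q(y)x_t(y)$ is a polynomial of degree at most $\deg Q$. Since $\theta_1^{-t}x_t\to1/\psi$ near $0$, the same is true of $Q/\psi$. Hence $\psi$ is rational, and at infinity it is asymptotic to a nonzero multiple of $y^k$ for some $k\ge0$. Letting $y\to\infty$ in (7.1) gives $\theta_2=\rho^k\theta_1$. Here $k\ge1$ because $\theta_1\ne\theta_2$.

For the converse, vary $x_1$ in an optimal path while keeping all the other states fixed. The derivative of $v_i$, multiplied by $B^2/2$, is

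$$R_i(x_1-Ax_0)+\delta_iB^2S_ix_1-\delta_iAR_i(x_2-Ax_1).$$

On the sequence $x_t=\theta^t$, this linear expression equals

$$\chi_i(\theta):=\delta_iB^2S_i\theta+R_i(\theta-A)(1-\delta_iA\theta).$$

Optimality gives $\chi_i(\theta_i)=0$. The other root of $\chi_1$ is $1/(\delta_1\theta_1)$. Its modulus exceeds $|\theta_1|$, because a finite cost requires $\delta_1\theta_1^2<1$. Hence $\chi_1(\rho^j\theta_1)\ne0$ for $j\ge1$.

By (7.1), $\psi(y)x_t(y)=\sum_j\psi_jy^j(\rho^j\theta_1)^t$. The first-order condition for $v_1+yv_2$ is therefore

$$\sum_{j\ge0}\psi_jy^j\big[\chi_1(\rho^j\theta_1)+y\,\chi_2(\rho^j\theta_1)\big]=0,$$

that is,

$$\psi_{j+1}=-\frac{\chi_2(\rho^j\theta_1)}{\chi_1(\rho^{j+1}\theta_1)}\,\psi_j. \tag{7.2}$$

So $\psi$ is a basic hypergeometric series. If (3.2) holds, the series terminates. Then $\Theta$ is rational by (7.1), and $P$ is rational by (4.3). □

**Example 7.1. (Example 3.5 continued)** Here $\rho=2/3$, and the Riccati equations of the two individual costs have the solutions $8$ and $6$. This gives $\theta_1=3/4$ and $\theta_2=1/2$. Since $\chi_2(3/4)=7/8$ and $\chi_1(1/2)=-13/4$, formulas (7.1) and (7.2) give

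$$\psi(y)=1+\frac{7y}{26},\qquad\Theta(y)=\frac{39+7y}{52+14y}.$$

By (4.3), $P=S+R(1-\Theta)$, which is (3.4). Then (3.5) follows from (4.6).

We now define the integers in the case with noise. By (4.5), the function $J$ in (3.5) is first-order definable from $\mathrm{Par}$. So is

$$H(y):=-(yJ)'''=\frac{48}7\sum_{t\ge0}\frac{2^{-t}\eta_t^2}{(y+\eta_t)^4},\qquad\eta_t:=\frac{26}7\Big(\frac32\Big)^t.$$

Let $H_*$ be the same sum over all $t\in\mathbb Z$. It is positive for $y>0$ and meromorphic on $\mathbb C\setminus\{0\}$, with poles exactly at the points $-\eta_t$. It satisfies

$$H_*(3y/2)=\tfrac29\,H_*(y).$$

We have $H_*-H=O(y^{-4})$ and $(2/3)^4<2/9$. Hence $H/H_*\to1$ as $y\to\infty$.

Consider the definable set

$$D:=\{(a,b)\mid a>0,\ H(ay)/H(y)\to b\ \text{ as }y\to\infty\}.$$

The ratio $H_*(ay)/H_*(y)$ is invariant under $y\mapsto3y/2$, so it has a limit only if it is constant. Comparing poles, this happens exactly when $a$ is an integer power of $3/2$. Thus

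$$D=\{((3/2)^k,(2/9)^k)\mid k\in\mathbb Z\}.$$

The images of $D$ under $(a,b)\mapsto a^2b$ and $(a,b)\mapsto ab$ are $2^{\mathbb Z}$ and $3^{\mathbb Z}$. Hieronymi [11] proved that $(\mathbb R,+,\times,\alpha^{\mathbb Z},\beta^{\mathbb Z})$ defines $\mathbb Z$ whenever $\alpha,\beta>1$ and $\log\alpha/\log\beta$ is irrational. So $\mathbb Z$ is definable from $\mathrm{Par}$.

No real parameters are needed, since $\mathbb Z$ is the only set that contains $0$, misses $(0,1)$, and is invariant under adding $\pm1$. The first-order theory of $(\mathbb R,+,\times,\mathrm{Par})$ therefore interprets arithmetic, and it is undecidable.

## 8 Further remarks

**Stable measures.** In [10, Section 8], mixed criteria with different discount factors are approached through *stable* measures. These are state–action distributions whose state marginal is preserved by the dynamics. For (1.1), the second-moment matrix $M$ of a stable measure with finite costs satisfies

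$$M\succeq0,\qquad M_{xx}=(A\ \ B)\,M\,(A\ \ B)^\top+\Sigma.$$

If $\Sigma\succ0$, every solution arises in this way: use the feedback $M_{ax}M_{xx}^{-1}$, which is stabilizing by Lyapunov's theorem, plus independent noise in the control. So the cost vectors of stable measures form a semialgebraic set. By Theorem 3.1, when the costs conflict and the discount factors differ, this set cannot reproduce the Pareto set for a prescribed initial distribution.

**Approximation.** Our results concern exact descriptions. They do not prevent accurate computation. For instance, the series (3.5) converges geometrically.

**Further research.** For singular $A$ we have proved Theorems 3.1 and 3.2(a), but not the differential transcendence in Theorem 3.2(b). That case would need a version of Proposition 6.3 in which $Z(0)$ need not be defined or invertible. We also do not know whether $\mathrm{Par}$ defines the integers for every system as in Theorem 3.2 with $\log\delta_1/\log\delta_2$ irrational.
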